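# PROJECTED HESSIAN STEPS WITH A CHANGING WORKING SET: A SHARP CONVERGENCE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The horizontal and vertical steps of Coleman and Conn converge 2-step superlinearly when the working set is fixed. We ask what happens when strict complementarity fails and weakly active constraints may enter and leave at will. Assume independent active gradients, the strong second-order condition and accurate projected Hessians. Let $\kappa$ be the condition number of the Lagrangian Hessian on the tangent space of the strongly active constraints. We prove that unit steps converge locally, for all such problems and all such changes of working set, if and only if $\kappa<9$. The worst-case rate is then linear, with ratio exactly $2(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and a standard multiplier test attains it. The proof rests on a sharp inequality for the difference of two projectors. We also find the exact threshold when both steps are damped by a common factor. For every $\kappa$, unit steps remain multistep superlinear if the number of consecutive iterations that add constraints is bounded.

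## 1. Introduction

Consider the problem

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \phi_i(x)\ge 0,\quad i=1,\dots,m, \tag{1.1}$$

where $f$ and the $\phi_i$ are smooth real functions on $\mathbf R^n$.

Building on Powell [16], Coleman and Conn [5] observed that the recursive quadratic programming (RQP) step contains a term that can be discarded. This is the Hessian term that couples the tangent and normal spaces of the constraints. Their method needs only the projected Hessian and converges 2-step superlinearly. Byrd [2] and Yuan [19] showed that methods of this kind need not be 1-step superlinear, while Byrd [3] showed that an intermediate sequence is. Quasi-Newton versions are studied in [4], [10], [14], and a recent geometric treatment of tangent and normal steps is [9]. These rate results concern a fixed set of constraints treated as equations.

If some active constraint has a zero multiplier, the usual tests need not settle on one working set. For RQP this does no harm. Each candidate set gives a superlinear step toward the same point, so the choice is immaterial. Facchinei and Lucidi [8] exploit this; see also Bonnans [1]. One can also force the working set to settle by using an identification function [7], [18]. We ask whether the projected Hessian method needs such a device. *Can the coupling term still be discarded when the working set keeps changing?*

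A small example shows the difficulty:

$$\text{minimize}\ \tfrac12(x_1^2+9x_2^2)\quad\text{subject to}\quad x_1+\sqrt3\,x_2\ge0,\quad x_1-\sqrt3\,x_2\ge0 .$$

At $t(\sqrt3,1)$, $t>0$, the least-squares multipliers are $2\sqrt3\,t$ and $-\sqrt3\,t$. We therefore keep the first constraint and drop the second. RQP reaches the solution in one step. The method of [5] moves to $t(\sqrt3,-1)$ and then, by symmetry, moves back, however small $t$ is.

We show that this example is exactly the borderline case. Assume independent active gradients, the strong second-order condition and sufficiently accurate projected Hessians. Let $\kappa$ be as in the abstract, and define

$$\rho(\kappa)=\begin{cases}2\,\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1}, & 1\le\kappa\le 17+12\sqrt2,\\[2mm] \tfrac12\left(\kappa^{1/4}+\kappa^{-1/4}\right), & \kappa\ge 17+12\sqrt2 .\end{cases} \tag{1.2}$$

Our main result, Theorem 3, concerns the method with stepsize $\alpha\in(0,1]$. It converges locally for all problems with condition number $\kappa$, and all choices among the weakly active constraints, if and only if

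$$\alpha+\rho(\kappa)<2 .$$

For unit steps this means $\kappa<9$. For $\kappa\ge97+56\sqrt3\approx194$ no stepsize qualifies. Theorems 4 and 5 show how restricting the changes of working set recovers superlinear convergence and, with Lipschitz Hessians, descent of the exact penalty function over three iterations.

The linearized iteration is the difference of two projectors onto one subspace, each orthogonal in its own inner product. The closest earlier estimate we know comes from Wielandt's inequality (see [13], and [11] for the comparison of ordinary and weighted least squares). It bounds the difference by $(\kappa-1)/(2\sqrt\kappa)$ in either of the two norms. That bound is attained, and it gives convergence only for $\kappa<3+2\sqrt2\approx5.83$. We work instead in the geometric mean of the two inner products, where the sharp bound is (1.2). We have not seen this inequality elsewhere.

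The search for a norm adapted to a family of matrices goes back to Rota and Strang [17]. Our lower bound uses the known device of alternating a matrix with its transpose [15].

## 2. Local Considerations

### (a) The Algorithm

Let $x^*$ be a Kuhn–Tucker point of (1.1) with multipliers $\lambda^*$. Put $L(x,\lambda)=f(x)-\sum\lambda_i\phi_i(x)$ and $G=\nabla_x^2L(x^*,\lambda^*)$. Define

$$\mathcal A=\{i:\phi_i(x^*)=0\},\qquad S=\{i:\lambda_i^*>0\},\qquad V=\{u:\nabla\phi_i(x^*)^Tu=0,\ i\in S\}.$$

The constraints in $S$ are *strongly active* and those in $\mathcal A\setminus S$ are *weakly active*. A working set $W$ is *admissible* if $S\subseteq W\subseteq\mathcal A$. We write $\Phi_W$ for the vector of the $\phi_i$, $i\in W$, and $A_W(x)$ for the matrix whose columns are their gradients. The symbol $\|\cdot\|$ denotes the 2-norm.

**Algorithm 1**

(0) Select $x^0$ and a stepsize $\alpha\in(0,1]$. Set $k\leftarrow0$.

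(1) Choose a working set $W_k$. Put $A_k=A_{W_k}(x^k)$, and let the columns of $Z_k$ be an orthonormal basis for the null space of $A_k^T$.

(2) Choose a positive definite approximation $M_k$ to the projected Hessian of the Lagrangian.

(3) Horizontal step: $h^k\leftarrow-Z_kM_k^{-1}Z_k^T\nabla f(x^k)$.

(4) Vertical step: $v^k\leftarrow-A_k(A_k^TA_k)^{-1}\Phi_{W_k}(x^k+\alpha h^k)$.

(5) Set $x^{k+1}\leftarrow x^k+\alpha(h^k+v^k)$, increase $k$, and go to (1).

Note:

(i) With $\alpha=1$ and $W_k\equiv\mathcal A$ this is the local algorithm of [5].

(ii) We write $e^k=x^k-x^*$ and $\delta_k=\|M_k-Z_k^TGZ_k\|$. Under the assumptions below, exact projected Hessians formed with least-squares multipliers give $\delta_k\to0$ as $x^k\to x^*$.

(iii) Near $x^*$, a small fixed tolerance on $|\phi_i|$ singles out $\mathcal A$. Let $\lambda(x)$ be the least-squares solution of $A_{\mathcal A}(x)\lambda=\nabla f(x)$. A standard way to drop constraints (compare [8], [12]) is the test

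$$W_k=\{i\in\mathcal A:\ \phi_i(x^k)\le\omega\lambda_i(x^k)\},\qquad \omega>0 \text{ fixed}. \tag{2.1}$$

Since $\lambda(x)\to\lambda^*$, it produces admissible sets near $x^*$.

### (b) Local Convergence

Our assumptions are:

A) $f$ and the $\phi_i$ have continuous second derivatives near $x^*$;

B) $A_{\mathcal A}(x^*)$ has full column rank;

C) $G$ is positive definite on $V$;

D) every $W_k$ is admissible.

Let $H$ be the symmetric operator on $V$ with $u^THw=u^TGw$ for $u,w\in V$. Let $\kappa$ be its condition number, with $\kappa=1$ if $V=\{0\}$.

For admissible $W$, let $T_W\subseteq V$ be the null space of $A_W(x^*)^T$, with orthonormal basis $Z_W$. Define

$$P_W=Z_WZ_W^T,\qquad \Pi_W=Z_W(Z_W^TGZ_W)^{-1}Z_W^TG,$$

$$N_W=P_W-\Pi_W,\qquad E_W=(1-\alpha)I+\alpha N_W .$$

Both $P_W$ and $\Pi_W$ are projectors onto $T_W$. Hence

$$N_W\mathbf R^n\subseteq T_W,\qquad N_WT_W=\{0\}. \tag{2.2}$$

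In particular $N_W^2=0$, which accounts for the 2-step rate in [5]. We begin by checking that $E_W$ is the linear part of the iteration.

**Lemma 1**

*Under A)–D), for each $\varepsilon>0$ there is a $\delta>0$ such that $\|e^k\|\le\delta$ and $\delta_k\le\delta$ imply*

$$\|e^{k+1}-E_{W_k}e^k\|\le\varepsilon\|e^k\|.$$

*If the second derivatives are Lipschitz and $\delta_k=O(\|e^k\|)$, the left side is $O(\|e^k\|^2)$.*

**Proof**

There are finitely many admissible sets, so we may fix $W_k=W$. Since $W\supseteq S$,

$$Z_k^T\nabla f(x^k)=Z_k^T\nabla_xL(x^k,\lambda^*)=Z_k^TGe^k+o(\|e^k\|).$$

The projector $P=Z_kZ_k^T=I-A_k(A_k^TA_k)^{-1}A_k^T$ is a continuously differentiable function of $x^k$ near $x^*$. By C), so is

$$Z_k(Z_k^TGZ_k)^{-1}Z_k^T=(PGP+I-P)^{-1}P .$$

Therefore $h^k=-\Pi_We^k+o(\|e^k\|)+O(\delta_k\|e^k\|)$.

Since $W\subseteq\mathcal A$ and $A_k^Th^k=0$, we have $\Phi_W(x^k+\alpha h^k)=A_k^Te^k+o(\|e^k\|)$. Thus $v^k=-(I-P_W)e^k+o(\|e^k\|)$, and step (5) gives the result. With Lipschitz second derivatives, each $o(\|e^k\|)$ above is $O(\|e^k\|^2)$. □

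For $\kappa>1$ it is convenient to put

$$s=\sqrt\kappa,\qquad c=\frac{s+1}2,\qquad r=\frac{s-1}2,\qquad \beta=\min(r,\sqrt s).$$

Then $c^2=r^2+s$, and $\beta=r$ exactly when $\kappa\le17+12\sqrt2$. The two branches of (1.2) are $2r/c$ and $c/\sqrt s$. On both branches,

$$\rho=\rho(\kappa)=\frac{r^2+\beta^2}{c\beta}=\frac{2c\beta}{s+\beta^2}. \tag{2.3}$$

The next lemma is the central estimate.

**Lemma 2**

*Let $K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix}$ be symmetric, with square diagonal blocks of any sizes and with eigenvalues in $[1,\sqrt\kappa]$. Then*

$$X=K_{11}^{-1}K_{12}+K_{12}K_{22}^{-1}$$

*satisfies $\|X\|\le\rho(\kappa)$.*

**Proof**

If $\kappa=1$ then $X=0$, so let $\kappa>1$. Take unit vectors $a$ and $b$ in the first and second blocks, and set

$$a'=K_{11}^{-1}a,\qquad b'=K_{22}^{-1}b,\qquad a''=K_{12}b',\qquad b''=K_{21}a' .$$

Then

$$a^TXb=a^Ta''+b^Tb''. \tag{2.4}$$

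For either choice of sign,

$$(K-cI)\begin{pmatrix}a'\\ \pm b'\end{pmatrix}=\begin{pmatrix}a-ca'\pm a''\\ \pm(b-cb'\pm b'')\end{pmatrix}.$$

Define $Q^a_\pm=r^2\|a'\|^2-\|a-ca'\pm a''\|^2$, and define $Q^b_\pm$ in the same way. Since $\|K-cI\|\le r$,

$$Q_+^a+Q_+^b\ge0,\qquad Q_-^a+Q_-^b\ge0. \tag{2.5}$$

Introduce the constants

$$\nu_\pm=\frac{\beta(c\mp\beta)}{2r^2},\qquad \nu=\nu_++\nu_-=\frac{c\beta}{r^2},\qquad \theta=\frac{s-\beta^2}{c^2}.$$

They are nonnegative because $\beta\le\sqrt s\le c$. We claim that

$$\rho\|a\|^2-2a^Ta''-\nu_+Q_+^a-\nu_-Q_-^a=\nu\left(\|a''+\beta a'-\rho a\|^2+\theta\|a-ca'\|^2\right). \tag{2.6}$$

After division by $\nu$, the left side expands to

$$\Big(1+\frac\rho\nu\Big)\|a\|^2+s\|a'\|^2+\|a''\|^2-2c\,a^Ta'-2\,\frac{r^2+\beta^2}{c\beta}\,a^Ta''+2\beta\,a'^Ta'',$$

and the right side to

$$(\rho^2+\theta)\|a\|^2+(\beta^2+c^2\theta)\|a'\|^2+\|a''\|^2-2(\beta\rho+c\theta)\,a^Ta'-2\rho\,a^Ta''+2\beta\,a'^Ta''.$$

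The coefficients of $a^Ta''$ agree by (2.3). The others agree because

$$\beta^2+c^2\theta=s,\qquad \beta\rho+c\theta=\frac{r^2+s}{c}=c,\qquad \rho\Big(\rho-\frac1\nu\Big)=\frac{\rho\beta}c=1-\theta .$$

This proves (2.6). Its right side is nonnegative, so

$$\rho-2a^Ta''\ge\nu_+Q^a_++\nu_-Q^a_-.$$

The same inequality holds for $b$. Adding the two and using (2.4) and (2.5), we obtain $2\rho-2a^TXb\ge0$. □

We can now exhibit one norm that serves all working sets. Let

$$\Gamma=\begin{pmatrix}1-\alpha&\alpha\rho\\0&1-\alpha\end{pmatrix},\qquad \gamma=\|\Gamma\|=\frac{\alpha\rho}2+\sqrt{\frac{\alpha^2\rho^2}4+(1-\alpha)^2}.$$

The number $\gamma$ is the larger root of $t^2-\alpha\rho t-(1-\alpha)^2$, and the other root is not positive. Evaluating this polynomial at $t=1$ gives

$$\gamma<1\iff\alpha+\rho<2. \tag{2.7}$$

For $\alpha=1$ we have $\gamma=\rho$.

**Lemma 3**

*Under A)–C), $\|H^{1/4}E_Wu\|\le\gamma\|H^{1/4}u\|$ for every admissible $W$ and every $u\in V$.*

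**Proof**

If $T_W$ is $\{0\}$ or $V$, then $N_W$ vanishes on $V$, and $1-\alpha\le\gamma$ gives the result. Otherwise scale $H$ so that its eigenvalues lie in $[1,\kappa]$; this does not change $\Pi_W$. Put $K=H^{1/2}$ and $y=H^{1/4}u$. Then

$$u^Tu=y^TK^{-1}y,\qquad u^THu=y^TKy .$$

Choose orthonormal coordinates $y=(y_1,y_2)$ in which $H^{1/4}T_W$ is the subspace $y_2=0$. On $V$, the projector $\Pi_W$ is orthogonal for the form $y^TKy$, so its kernel is $\{K_{11}y_1+K_{12}y_2=0\}$. The projector $P_W$ is orthogonal for $y^TK^{-1}y$, so its kernel consists of the vectors $(K_{12}z,K_{22}z)$. In these coordinates, therefore,

$$\Pi_W:\ y\mapsto(y_1+K_{11}^{-1}K_{12}y_2,\ 0),\qquad P_W:\ y\mapsto(y_1-K_{12}K_{22}^{-1}y_2,\ 0).$$

It follows that

$$E_W:\ y\mapsto\big((1-\alpha)y_1-\alpha Xy_2,\ (1-\alpha)y_2\big). \tag{2.8}$$

By Lemma 2, this vector is no longer than $\Gamma(\|y_1\|,\|y_2\|)^T$, whose length is at most $\gamma\|y\|$. □

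**Theorem 1**

*Assume A)–D) and $\alpha+\rho(\kappa)<2$, and let $\gamma<\gamma'<1$. There are $\delta,C>0$, independent of the working sets, such that if $\|e^0\|\le\delta$ and all $\delta_k\le\delta$, then*

$$\|e^k\|\le C(\gamma')^k\|e^0\|\quad\text{for all }k.$$

*If in addition $\delta_k\to0$, then $\limsup\|e^k\|^{1/k}\le\gamma$.*

**Proof**

Write $e=e_V+e_\perp$ with $e_V\in V$ and $e_\perp\perp V$. For $R>0$ define the norm $|e|=\|H^{1/4}e_V\|+R\|e_\perp\|$. By (2.2),

$$(E_We)_V=E_We_V+\alpha N_We_\perp,\qquad (E_We)_\perp=(1-\alpha)e_\perp .$$

Let $L_1=\max_W\|H^{1/4}N_W\|$. Lemma 3 and the inequality $1-\alpha\le\gamma$ give

$$|E_We|\le(\gamma+L_1/R)\,|e| .$$

Fix $R$ so that $\gamma+L_1/R<\gamma'$. By Lemma 1 and the equivalence of norms, $|e^{k+1}|\le\gamma'|e^k|$ whenever $|e^k|$ and $\delta_k$ are small enough. Induction proves the first assertion. If $\delta_k\to0$, that assertion applies to a tail of the sequence for every $\gamma'\in(\gamma,1)$, which proves the second. □

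The induction uses the hypotheses on $W_k$ and $\delta_k$ only after $x^k$ is known to be near $x^*$. Theorem 1 therefore covers the test (2.1) with exact projected Hessians.

### (c) Sharpness

Given $\kappa>1$, put $\tau=\sqrt{r^2-\beta^2}$ and

$$K=\begin{pmatrix}c+\tau&-\beta\\-\beta&c-\tau\end{pmatrix}.$$

The eigenvalues of $K$ are $c\pm r$, that is, $s$ and $1$. With $y=K^{1/2}x$, consider the strictly convex quadratic program

$$\text{minimize}\ \tfrac12x^TK^2x\quad\text{subject to}\quad \phi_1(x)=y_1\ge0,\quad \phi_2(x)=y_2\ge0. \tag{2.9}$$

Here $x^*=0$, $\lambda^*=0$ and $H=K^2$. Assumptions A)–C) hold, the condition number is $\kappa$, and all four working sets are admissible.

**Theorem 2**

*Apply Algorithm 1 to (2.9) with exact projected Hessians.*

*i) Let $W_k$ alternate between $\{2\}$ and $\{1\}$. For each $x^0$ outside one line there is a $b>0$ with $\|x^k\|\ge b\gamma^k$ for all $k$.*

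*ii) Let $\alpha=1$, and choose $W_k$ by the test (2.1) with $\omega=1$. For $x^0$ in a nonempty open cone, the iterates $x^1,x^2,\dots$ are nonzero and feasible, and $x^{k+2}=\rho^2x^k$ for $k\ge1$.*

*iii) If $\kappa\ge97+56\sqrt3$, there is a rule for choosing $W_k$ from $x^k$ under which no sequence of stepsizes $\alpha_k\in(0,1]$ gives convergence to $x^*$ from any feasible $x^0\ne x^*$.*

**Proof**

For a quadratic program with exact projected Hessians, all remainders in the proof of Lemma 1 vanish. By (2.3),

$$X=-\frac\beta{c+\tau}-\frac\beta{c-\tau}=-\frac{2c\beta}{s+\beta^2}=-\rho .$$

So (2.8) gives

$$y^{k+1}=\Gamma y^k\ \text{ if }W_k=\{2\},\qquad y^{k+1}=\Gamma^Ty^k\ \text{ if }W_k=\{1\}. \tag{2.10}$$

i) We have $y^{2k}=(\Gamma^T\Gamma)^ky^0$. This gives the bound for even indices unless $y^0$ is orthogonal to the eigenvector belonging to $\gamma^2$. For odd indices use $\|y^{2k+1}\|\ge\|y^{2k+2}\|/\gamma$.

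ii) The constraint gradients are the columns of $K^{1/2}$, and $\nabla f=K^{1/2}Ky$. Hence $\lambda(x)=Ky$. The test selects $\{2\}$ on the open cone

$$y_2>0,\qquad y_1>(Ky)_1,\qquad y_2<(Ky)_2 .$$

This cone contains $(0,1)$, because $\beta>0$ and $c-\tau>1$. In the same way the test selects $\{1\}$ at positive multiples of $(1,0)$. From a start in the cone, (2.10) gives $y^1=(\rho y_2^0,0)$, $y^2=(0,\rho^2y_2^0)$, and so on.

iii) Here $\rho\ge2$, since $97+56\sqrt3=(2+\sqrt3)^4$. Take $W_k=\{2\}$ if $y_2^k\ge y_1^k$, and $W_k=\{1\}$ otherwise. By (2.10) the iterates stay feasible, and

$$y_1^{k+1}+y_2^{k+1}=(1-\alpha_k)(y_1^k+y_2^k)+\alpha_k\rho\max(y_1^k,y_2^k)\ \ge\ y_1^k+y_2^k .\qquad\square$$

Part ii) holds for any other $\omega$ if $f$ is divided by $\omega$, which changes neither $\kappa$ nor the steps. If $\mathcal A$ is found by a fixed tolerance, the formulas hold until the iterates leave a fixed neighbourhood of $x^*$.

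We collect the two directions in one statement.

**Theorem 3**

*Fix $\kappa\ge1$ and $\alpha\in(0,1]$. The following are equivalent.*

*i) For every problem satisfying A)–C) with condition number $\kappa$, there is a $\delta>0$ such that Algorithm 1 converges to $x^*$ whenever $\|e^0\|\le\delta$, all $\delta_k\le\delta$, and all $W_k$ are admissible.*

*ii) $\alpha+\rho(\kappa)<2$.*

*When they hold, the largest value of $\limsup\|e^k\|^{1/k}$ over these problems and runs, with $\delta_k\to0$, is $\gamma$. For $\alpha=1$, condition ii) is $\kappa<9$, and then*

$$\gamma=2\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Proof**

For $\kappa>1$, combine (2.7), Theorem 1 and Theorem 2 i). The function $\rho$ is increasing and $\rho(9)=1$, which gives the last assertion. For $\kappa=1$, condition ii) holds and Theorem 1 applies. The rate $\gamma=1-\alpha$ is then attained by $f=\frac12\|x\|^2$ with no active constraints. □

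### (d) Superlinear Convergence

Say that iteration $k\ge1$ *adds* if $W_k\not\subseteq W_{k-1}$. Only such iterations can cause the behaviour in Theorem 2 ii).

**Theorem 4**

*Assume A)–D), let $\alpha=1$, and suppose that at most $\ell$ consecutive iterations add. For any $\kappa$ there is a $\delta>0$ such that $x^k\to x^*$ whenever $\|e^0\|\le\delta$ and all $\delta_k\le\delta$. If in addition $\delta_k\to0$, then*

$$\|e^{k+\ell+2}\|=o(\|e^k\|).$$

**Proof**

If $W'\subseteq W$ then $T_W\subseteq T_{W'}$, so $N_{W'}N_W=0$ by (2.2). One of the iterations $k+1,\dots,k+\ell+1$ does not add. Hence

$$N_{W_{k+\ell+1}}\cdots N_{W_k}=0 .$$

Let $L_2=1+\max_W\|N_W\|$ and $0<\varepsilon\le1$. If $\|e^k\|$ and $\delta_k,\dots,\delta_{k+\ell+1}$ are small enough, Lemma 1 applies to $\ell+2$ successive iterations. Each multiplies the error norm by at most $L_2$. Summing the propagated remainders gives

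$$\|e^{k+\ell+2}\|\le(\ell+2)L_2^{\ell+1}\varepsilon\,\|e^k\| .$$

Choosing $\varepsilon$ so that this factor is at most $\frac12$ proves convergence. If $\delta_k\to0$, then $\varepsilon$ can be taken arbitrarily small for large $k$. □

The case $\ell=0$ contains the 2-step theorem of [5]. A method that keeps its working set for one more iteration after each addition has $\ell=1$, and is 3-step superlinear. A method that never adds and drops in the same iteration has $\ell\le|\mathcal A\setminus S|$.

No pattern of consecutive additions forces the product of the $N_W$ to vanish, even for simple bounds and $\kappa$ near 1. To see this, let $n=d+1$, let $0<\eta<1/d$, and take

$$f(x)=\tfrac12(1+\eta)\|x\|^2-\tfrac12\eta\Big(\sum_{i=1}^n x_i\Big)^2,\qquad \phi_i(x)=x_i,\quad i=1,\dots,d .$$

Then $\kappa=(1+\eta)/(1-\eta d)$. A unit step with exact projected Hessian sets the components in $W$ to zero, and sets every other component to

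$$\frac{\eta}{1+\eta-\eta(n-|W|)}\sum_{i\in W}x_i .$$

The coefficient is at least $\eta$. Start from $x^0=(t,\dots,t)$ with $t>0$ and $W_0\ne\emptyset$. If iterations $1,\dots,j$ all add, induction gives $\|x^{j+1}\|_\infty\ge\eta^{j+1}t$. In particular, if every iteration adds, convergence is at best linear.

## 3. Global Considerations

In [5] and [6], the local method is safeguarded by requiring a decrease in the exact penalty function

$$p(x)=f(x)-\frac1\mu\sum_{i=1}^m\min(0,\phi_i(x)).$$

The global method of [6] has its own rules for the working set, and we make no claim about it. However, a descent test on $p$ does not by itself detect the loss of superlinear convergence.

Take $1<\kappa<9$ in Theorem 2 ii), so that $\beta=r$ and $\tau=0$. The step from $y=(0,t)$ to $(\rho t,0)$ stays in the feasible region, where $p=f$. It reduces $p$ from $\frac12ct^2$ to $\frac12c\rho^2t^2$. The directional derivative of $p$ along the step is $-(c+r\rho)t^2$. Since $r=c\rho/2$, the ratio of actual to predicted decrease is

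$$\frac{1-\rho^2}{2+\rho^2}.$$

This tends to $\frac12$ as $\kappa\to1$. So for any Armijo constant below $\frac12$ and any $\mu$, there is a problem on which every unit step is accepted and convergence is only linear.

Descent and fast convergence can be had together if the working set is held for three iterations. Estimates of the type (3.1) below are known for a fixed working set (see [3]). The additional point is that $p$ also penalizes the weakly active constraints that have been dropped.

**Theorem 5**

*Assume A)–C), Lipschitz second derivatives, $\alpha=1$, $\delta_j=O(\|e^j\|)$ and $1/\mu>\max_i\lambda_i^*$. There is a constant $C$ with the following property. If $x^k$ is sufficiently close to $x^*$, and iterations $k,k+1,k+2$ use the same admissible set $W$, then*

$$\|e^{k+3}\|\le C\|e^k\|^3,\qquad 0\le p(x^{k+3})-p(x^*)\le C\|e^k\|\,\big(p(x^k)-p(x^*)\big).$$

*Two iterations with the same admissible set need not decrease $p$.*

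**Proof**

Put $g_j=\|\Phi_W(x^j)\|+\|e^j\|^2$, so that $g_j=O(\|e^j\|)$. By B), $(I-P_W)e^j=O(g_j)$. Since $N_W=N_W(I-P_W)$, Lemma 1 gives $e^{j+1}=O(g_j)$.

Next, $h^j=O(\|e^j\|)$ and $A_j^Th^j=0$, so $\Phi_W(x^j+h^j)$ and $v^j$ are $O(g_j)$. Because $\Phi_W(x^j+h^j)+A_j^Tv^j=0$,

$$\Phi_W(x^{j+1})=O\big((\|h^j\|+\|v^j\|)\|v^j\|\big)=O(\|e^j\|g_j).$$

Thus

$$\|e^{j+1}\|=O(g_j),\qquad g_{j+1}=O(\|e^j\|g_j). \tag{3.1}$$

With $t=\|e^k\|$, we obtain in turn $e^{k+1}=O(t)$, $g_{k+1}=O(t^2)$, $g_{k+2}=O(t^3)$ and $e^{k+3}=O(t^3)$. As $p$ is locally Lipschitz, $p(x^{k+3})-p(x^*)=O(t^3)$.

It remains to bound $p$ from below. For some $b_1>0$,

$$p(x)-L(x,\lambda^*)\ge\sum_{i\in S}\min\big(\lambda_i^*,\,1/\mu-\lambda_i^*\big)|\phi_i(x)|\ge b_1\|\Phi_S(x)\| .$$

Let $e=x-x^*$. By C), for some $b_2>0$,

$$L(x,\lambda^*)-p(x^*)\ge2b_2\|e\|^2-O\big(\|e\|\|e_\perp\|+\|e\|^3\big).$$

By B), $\|e_\perp\|=O(\|\Phi_S(x)\|+\|e\|^2)$. Adding the two bounds gives $p(x)-p(x^*)\ge b_2\|e\|^2$ near $x^*$. The stated inequalities follow.

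For the last assertion take

$$f=\tfrac12(x_1-x_2)^2+\tfrac12x_2^2-\tfrac13x_1^3,\qquad \phi_1=x_1,\quad\phi_2=x_2,$$

with $\mu=1$, $W=\{2\}$ and exact projected Hessians. From $x^0=(t,t)$ we get $x^1=(t+O(t^2),0)$ and $x^2=(-t^2+O(t^3),0)$. For small $t>0$, the value $p(x^2)=t^2+O(t^3)$ exceeds $p(x^0)=\frac12t^2+O(t^3)$. □

## 4. Concluding Remarks

### (a) How Much of the Hessian Can Be Ignored?

With a fixed working set, the coupling term can be ignored entirely. With an unrestricted working set, Theorem 3 says how much must be known about it.

Suppose the vertical step is taken to have least length in the norm of a fixed positive definite matrix $B$. The change of variables $x\mapsto B^{1/2}x$ reduces this method to Algorithm 1. The number $\kappa$ becomes the ratio of the extreme values of $u^TGu/u^TBu$ on $V$. The condition $\kappa<9$ then says that, after scaling $B$,

$$\tfrac13\,u^TGu<u^TBu<3\,u^TGu\qquad\text{for all nonzero }u\in V .$$

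So the metric of the vertical step should match the Hessian within a factor of three, and no larger factor gives a guarantee.

The difficulty also arises when the multipliers are small but positive. Let $\kappa>9$ and add $\sigma(\phi_1+\phi_2)$ to the objective in (2.9), so that both multipliers equal $\sigma>0$. From $y=(0,t)$ with $t>\sigma/\beta$, the test (2.1) with $\omega=1$ selects $\{2\}$. The unit step leads to $(t',0)$ with

$$t'=\rho t-\frac{\sigma}{c+\tau}\ge\rho t-\sigma .$$

The same lower bound holds on the other edge. The iterates therefore diverge once $t>\sigma\max(1/\beta,\,1/(\rho-1))$. Strict complementarity holds, yet the radius of convergence is only $O(\sigma)$.

### (b) Future Work

The constraint gradients in (2.9) are not orthogonal. For simple bounds Theorem 1 still applies, but we do not know the best threshold. It would also be useful to know the exact region of convergence when the horizontal and vertical steps have separate stepsizes, or when $M_k$ has a fixed relative error.
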